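# Likelihood Retraining Attains the Fundamental Limit of Knowledge Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

How much faster can an AI system discover knowledge by retraining on what it has already found? In the NOVA framework of Avestimehr, Duffy and Médard, a base model with Zipf exponent $\alpha$ needs order $D^\alpha$ generations to make $D$ distinct discoveries, and their anchored retraining rule leaves this cost unchanged. We determine, up to logarithmic factors, what is possible when retraining generalizes.

We study a loop that fits a tempered, regularized likelihood to its deduplicated archive. For every countable model class and every knowledge domain, it matches every generator in the class with logarithmic overhead. The only discoveries discounted are those in a set that the base model samples about $\ell$ times or fewer, where $\ell$ is the generator's description length. A converse shows that no search algorithm avoids this discount in general.

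For a Zipf base and a class containing a generator of cost $D^\gamma$, the minimax cost is
$$\widetilde\Theta\left(D^\gamma+\min\{\ell,D\}\,D^{\alpha-1}\right),$$
and the loop attains it. Near-linear autonomous discovery can therefore be guaranteed for $\alpha\le2$ when the class is small and contains an efficient generator, and cannot be guaranteed for $\alpha>2$. We also show that deduplication is essential, that retraining can escape the contamination trap, and that a short period of expert generation can start a discovery process that then runs unaided.

## 1 Introduction

Does a model that trains on its own verified outputs become better at finding new ones? Self-training systems sample candidates, keep those that pass a check, and fit the next model to them [22, 30]. Nothing in the fitting step asks for novelty. It raises the probability of exactly those artifacts that no longer need to be found.

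Avestimehr, Duffy and Médard [3] formalized this process as the NOVA loop. They proved a cost law of order $D^\alpha$ under a Zipf tail, and showed that false positives can outnumber genuine discoveries as easy artifacts run out. In their anchored model, however, every generator stays within a constant factor of the base distribution. Their law thus measures the cost of sampling from the base, and the value of learning remains open. Can retraining lower the exponent? How far could any method lower it? Does reaching that limit require an exploration algorithm, or a human?

### 1.1 Overview and Contributions

We answer these questions without assuming that the model class describes the domain correctly. The mechanism is that fitting the likelihood of *distinct* discoveries shifts probability toward regions in which discoveries are still being made.

**A frontier bound.** We give a leave-one-out condition on a trainer. Under it, the undiscovered valid mass of a competing generator is bounded by the loop's own discovery count per batch size, plus a learning cost (Theorem 1). Tempered likelihood retraining satisfies the condition for every countable class (Theorem 2).

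**A discovery law and its converse.** The loop attains a quantity that we call the seeded yield, simultaneously for all generators in the class (Theorem 3). For every profile of base and generator probabilities, there is a class on which no algorithm does substantially better (Theorem 5).

**The optimal Zipf exponent.** Retraining can save a factor of nearly $D$ over the $D^\alpha$ law, and in the worst case it can save no more (Theorem 6).

**A guarantee for each class.** Given a suitable base, the loop matches the best generator at an extra cost of about $\ln|\mathcal G|$ times the optimal cost of a *single* discovery (Theorem 7).

**Verification and human input.** The tolerable false-positive rate is set by the best learnable generator (Corollary 8). We also bound the value of expert guidance, and the amount of expert generation needed to start the loop (Corollaries 9 and 10).

### 1.2 Related Work

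**Recursive training.** Training on generated data can cause collapse [26], which accumulation [11] and verification [29] can prevent. Amin et al. [1] obtain continued improvement on a fixed prompt set using an external weak labeler. These works measure the quality of the resulting model. As in [3], we count distinct valid artifacts.

**Coverage.** Huang et al. [14] bound the sample complexity of self-improvement by a coverage coefficient times the logarithm of the class size. Chen et al. [9] show that maximum likelihood on independent data from a fixed source yields good coverage. Awasthi et al. [4] optimize over a generative prior by assuming a coverage property of the learner. These are the closest precedents for Section 3. Our data are adaptively generated and deduplicated, and the coverage property is proved for every class.

**Discovery algorithms.** Bubeck, Ernst and Garivier [8] allocate draws among finitely many sources with disjoint valid supports, using Good–Turing estimates and optimism. Exponential weighting [2] and online submodular maximization [27] are other tools for designing such algorithms. Our loop estimates no rewards and uses no exploration bonus. It sees neither rejected candidates nor repetition counts.

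**Proof ingredients.** We use the add-one identity behind Good–Turing estimation [12]. Testing a likelihood optimum by mixing in a competitor goes back to [6, 17, 18], and description-length penalties to [5]. The stabilizing effect of tempering is familiar from the exponential mechanism [20], and tempered posteriors over mixtures appear in [19]. The converse uses the polynomial construction of limited independence [16]. The maximin quantity in Theorem 7 is a fractional hitting number, as in bandit learnability [13].

## 2 Problem Formalization: Discovery with a Learned Generator

Let $\mathcal X$ be a countable candidate space and $\mathcal K\subseteq\mathcal X$ an arbitrary unknown set of valid artifacts. The base distribution $B$ has full support on $\mathcal X$. The model class $\mathcal G$ is a countable set of distributions on $\mathcal X$, with a positive prior $\pi$. The *description length* of $P\in\mathcal G$ is $\ell(P)=\ln(1/\pi(P))$. For finite classes we use the uniform prior. For a nonnegative function $\nu$, write $\nu(S)=\sum_{x\in S}\nu(x)$.

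**The loop.** Fix a mean batch size $N\ge2$ and an integer $J\ge1$, and put $T=J+1$. Start with a generator $Q_0$ and the archive $A_0=\varnothing$. For $t=0,\dots,J$:

1. **Generate:** Draw a Poisson number of candidates, with mean $N$, independently from $Q_t$.
2. **Verify:** Accept each occurrence of $x$ independently with probability $v_t(x)$. This may depend on earlier rounds, and $v_t\ge r>0$ on $\mathcal K$.
3. **Accumulate:** Let $A_{t+1}$ be the union of $A_t$ and the set of accepted candidates.
4. **Retrain:** Set $Q_{t+1}=F(A_{t+1})$, where the *trainer* $F$ maps finite sets to distributions with full support.

This is the loop of [3] with Poisson batch sizes. Its expected cost is $NT$ candidates. Write $D_T=|A_T\cap\mathcal K|$ and $I_T=|A_T\setminus\mathcal K|$. If the false-positive rate is at most $\delta$ in every round, then $\mathbb E I_T\le\delta NT$. A *perfect* verifier accepts exactly $\mathcal K$.

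**Likelihood retraining.** An *ensemble* $\omega$ is a finite list of pairs $(P_i,j_i)$, with $P_i\in\mathcal G$ and integers $j_i\ge1$. It defines a mixture by
$$G_\varnothing=B,\qquad G_{\omega,(P,j)}=(1-2^{-j})G_\omega+2^{-j}P.$$
Its generator and prior probability are
$$Q_\omega=\tfrac12(B+G_\omega),\qquad \Pi(\omega)=\tfrac12\prod_i\pi(P_i)3^{-j_i}.$$
Lists of length $m$ have total probability $2^{-m-1}$. For $\eta\in(0,1]$, define
$$\mu_A(\omega)\propto\Pi(\omega)\prod_{x\in A}Q_\omega(x)^\eta,\qquad F_\eta(A)=\sum_\omega\mu_A(\omega)Q_\omega .$$
Equivalently, $\mu_A$ maximizes
$$\eta\,\mathbb E_{\omega\sim\mu}\sum_{x\in A}\ln Q_\omega(x)-D_{\rm KL}(\mu\Vert\Pi).$$
The *standard loop* uses $Q_0=B$, $J=\lceil\log_2N\rceil$ and $F=F_{1/J}$. Its only free parameter is $N$.

**Interpretation.** The anchor is one-sided: $F_\eta(A)\ge B/2$, but a probability may rise far above its base value. The regularizer acts on models, so accepted artifacts can raise the probability of unseen ones.

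**Key quantities.** The *yield* of $P$ at budget $n$ is
$$Y(P,n)=\sum_{k\in\mathcal K}\min\{1,nP(k)\}.$$
In expectation, $n$ draws from $P$ contain between $(1-e^{-1})Y(P,n)$ and $Y(P,n)$ distinct valid artifacts. The *seeded yield* is
$$Y_s(P,n)=\inf_{S\subseteq\mathcal K:\ B(S)\le s}\ \sum_{k\in\mathcal K\setminus S}\min\{1,nP(k)\}.$$
It is the yield left after deleting the most productive set of base mass at most $s$. Individual artifacts may be very unlikely under $B$ and still count, provided that together they are likely enough to supply examples.

## 3 Generalization and the Discovery Frontier

### 3.1 A Sufficient Condition for Exhausting the Frontier

Let $\phi_C(z)=\min\{C,z\}\mathbf 1\{z>1\}$.

**Definition 1 (Learning cost).** A trainer $F$ *learns* a nonnegative function $\nu$ *at cost* $\Lambda$ if, for every finite $A\subseteq\mathcal X$ and every $C\in\{2,4,\dots,2^J\}$,
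$$\sum_{x\in A}\phi_C\!\left(\frac{\nu(x)}{F(A\setminus\{x\})(x)}\right)\le10\,(|A|+C\Lambda).\tag{1}$$

The condition says that few held-out artifacts are much more likely under $\nu$ than under the trained model. Since $\phi_C$ is nondecreasing, it passes to every smaller $\nu$.

**Theorem 1 (Frontier Bound).** *Suppose that $F$ learns $\nu$ at cost $\Lambda$, and let $C\in\{2,4,\dots,2^J\}$.*

*(i) If $\nu\le CQ_t$ for all $t\le J$, then*
$$rN\,\mathbb E\,\nu(\mathcal K\setminus A_T)\le21\,\mathbb E|A_T|+20\,C\Lambda .$$

*(ii) If only $\nu\le CQ_0$ is assumed, the same bound holds with its right side multiplied by $J$.*

Appendix A contains the proof. The idea is that (1) controls the undiscovered mass of $\nu$ weighted by $Q_t/Q_{t+1}$. A large frontier can therefore survive a round only if its probability grows quickly. It cannot double more than $\log_2C$ times before the loop samples it as often as $\nu$ does.

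**Remark 1 (Role of the frontier bound).** If $\nu\le CB$, sampling from $B$ can be $C$ times slower than sampling from $\nu$. In Theorem 1, the factor $C$ multiplies only the learning cost. The proof uses (1) only in expectation along the run, so the theorem applies to any trainer with this held-out behavior.

### 3.2 Likelihood Retraining Satisfies the Condition

**Theorem 2 (Learning Cost of Likelihood Retraining).** *For every $P\in\mathcal G$, the trainer $F_\eta$ learns $\min\{P,e^{1/\eta}B/2\}$ at cost*
$$\Lambda=\frac{\ell(P)+2J}{\eta}.$$

The proof is also in Appendix A. Adding $P$ to an ensemble costs little under the prior, so it cannot greatly improve the likelihood of a typical posterior ensemble. Tempering transfers this conclusion to held-out artifacts.

**Remark 2 (No assumptions on the data).** Theorem 2 holds for every finite archive, including one made mostly of false positives. The class may contain generators that memorize individual artifacts. Only the description length of the competitor $P$ appears.

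## 4 Discovery Rate and Optimal Cost

### 4.1 The Discovery Law

**Theorem 3 (Discovery Law).** *Run the standard loop on any domain $\mathcal K$. Let $P\in\mathcal G$, $0<\varepsilon<1/2$ and $0<n\le\varepsilon rN/21$. Put*
$$\Lambda=J\,(\ell(P)+2J),\qquad s=\frac{80\Lambda}{\varepsilon rN}.$$
*If the false-positive rate is at most $\delta$, then*
$$\mathbb E D_T\ge(1-2\varepsilon)\,Y_s(P,n)-\frac{21\,\delta nT}{r}.$$

*Proof.* Write $y(k)=\min\{1,nP(k)\}$ and
$$S_j=\{k\in\mathcal K:\ y(k)/n>2^{j-1}B(k)\}.$$
Since $y/n\le P$, we have $B(S_J)\le2^{1-J}\le2/N\le s$. Let $j\ge1$ be the least index with $B(S_j)\le s$. Set $C=2^j$ and
$$\nu=\mathbf 1_{\mathcal K}\min\{y/n,\ CB/2\}.$$
Then $n\nu=y$ on $\mathcal K\setminus S_j$, so $n\nu(\mathcal K)\ge Y_s(P,n)$.

We claim that
$$rN\,\mathbb E\,\nu(\mathcal K\setminus A_T)\le21\,\mathbb E|A_T|+\varepsilon rN\,\nu(\mathcal K).\tag{2}$$
If $j=1$, then $\nu\le Q_0$, and (2) follows from inequality (5) in Appendix A.

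If $j\ge2$, then $B(S_{j-1})>s$ and $\nu\ge CB/4$ on $S_{j-1}$. Hence $\nu(\mathcal K)\ge Cs/4$, which is the same as $20C\Lambda\le\varepsilon rN\nu(\mathcal K)$. By Theorem 2, the trainer learns $\nu$ at cost $\Lambda$. Also $\nu\le CQ_t$ for all $t$, because $Q_t\ge B/2$. Theorem 1(i) now gives (2).

Since $n\nu\le1$, we have $n\nu(\mathcal K\cap A_T)\le D_T$. Add the expectation of this inequality to $n/(rN)$ times (2). Using $|A_T|=D_T+I_T$, we obtain
$$(1-\varepsilon)\,n\nu(\mathcal K)\le(1+\varepsilon)\,\mathbb ED_T+\frac{21n}{rN}\,\mathbb EI_T .$$
The result follows from $\mathbb EI_T\le\delta NT$ and $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. ∎

**Remark 3 (Reading the law).** For fixed $r$ and $\varepsilon$, the loop spends $O(n\log n)$ candidates to compete with $n$ draws from any $P$. The discounted set is one that a batch from $B$ hits $O(J(\ell(P)+J))$ times in expectation. The comparison is global: $P$ need not be close to any model that the loop visits.

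The theorem depends on the archive being a set.

**Proposition 4 (Deduplication Is Essential).** *For all large $N=2^J$, there is an instance with $|\mathcal G|=1$ and a perfect verifier on which the standard loop has $\mathbb ED_T=\Omega(N/\log^2N)$. If the same likelihood counts accepted candidates with multiplicity, then $\mathbb ED_T=O(\log^5N)$.*

The proof is in Appendix D.

### 4.2 A Converse for All Search Algorithms

A *search algorithm* knows $\mathcal X$, $B$ and $\mathcal G$, has unlimited computation, and may randomize. It submits arbitrary candidates, one at a time, to a perfect verifier and sees every answer. Its discoveries are the distinct valid candidates that it submits.

**Theorem 5 (Converse for Every Profile).** *Let $h\ge d\ge1$ be integers and $n>0$. Let $b$ and $p$ be functions on a finite index set, with $2^{-d}\le b\le p$ and $\sum_kp(k)\le1/3$. There exist a finite space $\mathcal X$, a base $B$, a class with $|\mathcal G|\le2^{dh}$, and a random domain $\mathcal K=\{x_k\}$ such that:*

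*(i) In every realization, $B(x_k)=b(k)$ for all $k$, and some $P\in\mathcal G$ has $P(x_k)=p(k)$ for all $k$.*

*(ii) Every search algorithm with at most $n/(36d)$ queries makes at most $Y_{h/n}(P,n)+h$ discoveries in expectation.*

The seeded yield in (ii) depends only on $b$, $p$, $h$ and $n$. The proof, in Appendix B, hides the discounted artifacts at the values of a random polynomial of degree less than $h$.

**Remark 4 (How the bounds match).** The description length in Theorem 5 is at most $dh$. Theorems 3 and 5 therefore involve the same functional, with arguments that differ by powers of $\log N$ and $d$, apart from the additive $h$. The loop attains it for every class. The converse shows that no substantially better guarantee follows from the two probability profiles and the description length.

### 4.3 The Optimal Zipf Exponent

Fix $\alpha>1$, $\gamma\in[1,\alpha]$ and $0<c\le1/(3\zeta(\alpha)+12)$, where $\zeta$ is the Riemann zeta function. An instance has *type* $(D,\ell)$ if $\ln|\mathcal G|\le\ell$ and there are distinct valid artifacts $k_1,\dots,k_{4D}$ and a generator $P\in\mathcal G$ with
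$$B(k_i)=c\,i^{-\alpha},\qquad P(k_i)\ge c\,D^{-\gamma}\qquad(i\le4D).$$
Thus someone who knew $P$ could make $D$ discoveries at cost $O(D^\gamma)$. Let $R^*(D,\ell)$ be the least query budget with which a search algorithm can make $D$ expected discoveries on every instance of this type.

**Theorem 6 (Minimax Zipf Cost).** *Put $\Psi=D^\gamma+\min\{\ell,D\}D^{\alpha-1}$. There are constants $c_1,c_2>0$, depending only on $\alpha,\gamma,c$, such that for all large $D$ and all $\ell\ge(\ln D)^3$,*
$$c_1\,\frac{\Psi}{(\ln D)^2}\le R^*(D,\ell)\le c_2\,\Psi\,(\ln D)^2 .$$
*The standard loop attains the upper bound.*

The proof is in Appendix C.

**Remark 5 (The transition at $\alpha=2$).** At rank $D$, one new example from the base costs about $D^{\alpha-1}$ draws. Sampling from the base pays this price $D$ times. Retraining pays it about $\ell$ times and then proceeds at the rate of $P$. For $\gamma=1$ and polylogarithmic $\ell$, the exponent falls from $\alpha$ to
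$$\max\{1,\alpha-1\}.$$
This is consistent with [3], since the ratio $Q_t/B$ is allowed to grow with $D$.

### 4.4 Every Model Class: From One Discovery to Many

The preceding lower bounds choose a hard class. We now fix any finite $\mathcal X$ and $\mathcal G$, and a perfect verifier. For $n,D>0$, call a domain $(n,D)$-*rich* if $Y(P,n)\ge D$ for some $P\in\mathcal G$. Assume that rich domains exist, and define
$$\frac1\tau=\max_{B'}\ \min_{\mathcal K\ (n,D)\text{-rich}}B'(\mathcal K),$$
where $B'$ ranges over all distributions on $\mathcal X$.

**Theorem 7 (The First Discovery Controls the Rest).**

*(i) The least budget with which a search algorithm finds one valid artifact, with probability at least $1/2$ on every $(n,D)$-rich domain, lies between $\tau/2$ and $\lceil\tau\rceil$.*

*(ii) There is a base $B$, independent of $\mathcal K$, for which the standard loop has expected cost $\widetilde O\big(n+\tau(1+\ln|\mathcal G|)\big)$ and satisfies, on every domain,*
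$$\mathbb ED_T\ge\tfrac12\Big(\max_{P\in\mathcal G}Y(P,n)-D\Big).$$
*In particular, it makes $D$ expected discoveries on every $(n,3D)$-rich domain.*

Here $\widetilde O$ hides powers of the logarithm of its argument. The proof is in Appendix C.

**Remark 6 (An information limit).** Suppose that $nP\le1$ pointwise for all $P\in\mathcal G$. Then
$$1/\tau=\max_{B'}\min_P\min\{B'(S):P(S)\ge D/n\}.$$
This is the meta-converse quantity of [23], with deterministic tests, for the channel that sends a generator to one of its samples. An open problem in [3] asks whether an information quantity limits discoverable knowledge. Theorem 7 gives a related answer in terms of cost: this quantity determines the price of starting.

## 5 Imperfect Verification and Human–AI Collaboration

Under base sampling, the new valid mass at rank $D$ has order $D^{1-\alpha}$. If the invalid mass is bounded below, the contamination threshold of [3] requires $\delta$ to be of that order or smaller. Retraining relaxes this requirement.

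**Corollary 8 (Escaping the Contamination Trap).** *Fix $r>0$, $\gamma=1$, $\alpha<2$ and $0<\beta<2-\alpha$. There is $c'>0$ such that the following holds for all large $D$ and all $f\in(0,1]$. On every instance of type $(D,D^\beta)$ with $\delta\le c'f/\ln D$, the standard loop at expected cost $O(D\log D)$ satisfies*
$$\mathbb ED_T\ge D,\qquad\mathbb EI_T\le fD.$$

False positives may greatly outnumber discoveries in the first batch. The bound on $\delta$ must, however, hold for the generators that the loop visits. Applying Theorem 3 to the set accepted by a deterministic verifier shows that learnable verifier errors are treated exactly like genuine artifacts.

The next two results separate guidance from generation. Both assume a perfect verifier.

**Corollary 9 (The Value of Guidance).** *Run the standard loop with $N\ge21n/\varepsilon$ and a finite class. Suppose that $P\le CB/2$ for all $P\in\mathcal G$, where $C\in\{2,4,\dots,2^J\}$. An expert who knows $\mathcal K$, and adaptively selects a generator from $\mathcal G$ before each of $n$ draws, makes at most*
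$$(1+\varepsilon)\,\mathbb ED_T+\varepsilon\,CJ(\ln|\mathcal G|+2J)$$
*discoveries in expectation.*

**Corollary 10 (Starting from Expert Examples).** *Let an expert generate from $P\in\mathcal G$, where $P\le e^HB/2$ and $H\ge1$. For any $J\ge1$, run the loop with $F_{1/H}$, $N\ge21Jn$ and*
$$Q_0=(1-2^{-J})B+2^{-J}P.$$
*The expert thus supplies $N_H=2^{-J}N$ candidates in expectation, all in the first round. If*
$$N_H\,\frac{Y(P,n)}{n}\ge40\,JH\,(\ell(P)+2J),$$
*then $\mathbb ED_T\ge Y(P,n)/4$.*

The left side of the condition is the expert's effort times their average discovery rate. The required value is linear in the description length and only logarithmic in the gap $e^H$ between expert and base. Appendix D proves the three corollaries.

## 6 Conclusions, Limitations, Broader Impacts, and Future Directions

The cost of autonomous discovery has two parts: obtaining enough examples to learn a productive generator, and running that generator. Likelihood retraining on a deduplicated archive pays each part once, up to logarithmic factors. In the worst case, every search algorithm must pay both.

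**Limitations.** We count generated and verified candidates, and do not count training computation. The posterior $\mu_A$ may be intractable, and we do not prove that gradient training satisfies (1). The trainer must be able to form mixtures. The guarantees are in expectation. The hard instances in Theorems 5 and 6 depend on the target scale, and structured domains can be easier.

**Broader impacts.** The analysis supports deduplicating self-generated training data. It also shows that a loop with no explicit incentive to explore can efficiently exploit systematic verifier errors.

**Open problems.** **(1) Efficient training:** Which polynomial-time trainers satisfy (1)? **(2) Tempering:** Does the discovery law hold with $\eta=1$? **(3) Structured domains:** Which assumptions let the examples found at one scale pay for learning at the next, so that the cost falls below $D^{\alpha-1}$?

## A Frontier and Retraining Proofs

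### Proof of Theorem 1

**From held-out artifacts to undiscovered ones.** Condition on the history before round $t$. The numbers of accepted occurrences of different candidates are independent Poisson variables, with means $\lambda_x=Nv_t(x)Q_t(x)$.

Fix $k\in\mathcal K\setminus A_t$. The event $\{k\in A_{t+1}\}$ is independent of $A_{t+1}\setminus\{k\}$, and
$$\Pr(k\in A_{t+1})=(e^{\lambda_k}-1)\Pr(k\notin A_{t+1})\ge rNQ_t(k)\Pr(k\notin A_{t+1}).$$
Let $g\ge0$ be any function of a candidate and a finite set. Multiply by the conditional mean of $g(k,A_{t+1}\setminus\{k\})$, sum over $k$, and remove the conditioning. This gives
$$rN\,\mathbb E\sum_{k\in\mathcal K\setminus A_{t+1}}Q_t(k)\,g(k,A_{t+1})\le\mathbb E\sum_{x\in A_{t+1}\setminus A_t}g(x,A_{t+1}\setminus\{x\}).\tag{3}$$

Define
$$a(k)=\sum_{t=0}^JQ_t(k),\qquad a'(k)=\frac1J\sum_{t=0}^{J-1}Q_t(k)\,\phi_C\!\left(\frac{\nu(k)}{Q_{t+1}(k)}\right).\tag{4}$$
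Take $g=1$ in (3) and sum over $t\le J$. Since $A_{t+1}\subseteq A_T$,
$$rN\,\mathbb E\,a(\mathcal K\setminus A_T)\le\mathbb E|A_T|.\tag{5}$$
Next take $g(x,A)=\phi_C(\nu(x)/F(A)(x))$. Apply (1) to $A_{t+1}$ and average over $t<J$ to get
$$rN\,\mathbb E\,a'(\mathcal K\setminus A_T)\le10\,(\mathbb E|A_T|+C\Lambda).\tag{6}$$

**A pathwise comparison.** By (5) and (6), it suffices to show that $\nu\le a+2a'$ in case (i), and $\nu\le a+2Ja'$ in case (ii).

Fix $k$ and omit it from the notation. If $Q_t\ge\nu$ for some $t\le J$, then $\nu\le a$. Otherwise $Q_t<\nu$ for all $t\le J$. In particular,
$$Q_J<\nu\le CQ_0\le2^JQ_0 .$$

In case (i), $\phi_C(\nu/Q_{t+1})=\nu/Q_{t+1}$ for all $t<J$. The arithmetic–geometric mean inequality gives
$$a'=\frac\nu J\sum_{t<J}\frac{Q_t}{Q_{t+1}}\ge\nu\left(\frac{Q_0}{Q_J}\right)^{1/J}\ge\frac\nu2 .$$

In case (ii), since $Q_J<2^JQ_0$, there is a first $t<J$ with $Q_{t+1}\le2Q_t$. For this $t$ we have $Q_t\ge Q_0$, so
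$$Ja'\ge\min\{CQ_t,\ \nu Q_t/Q_{t+1}\}\ge\nu/2 .$$
This proves both cases. ∎

### Proof of Theorem 2

Fix a finite set $A$ and $C=2^j$ with $1\le j\le J$. Put $w=1/C$ and $\nu=\min\{P,e^{1/\eta}B/2\}$.

**Adding the competitor.** Let $\omega'$ be $\omega$ with $(P,j)$ appended. The map $\omega\mapsto\omega'$ is injective, and $\Pi(\omega')=\pi(P)3^{-j}\Pi(\omega)$. Therefore
$$\mathbb E_{\mu_A}\prod_{x\in A}\left(\frac{Q_{\omega'}(x)}{Q_\omega(x)}\right)^{\eta}=\frac{3^j}{\pi(P)}\sum_\omega\mu_A(\omega')\le\frac{3^j}{\pi(P)} .$$
By Jensen's inequality and $j\ln3\le2J$,
$$\sum_{x\in A}\mathbb E_{\mu_A}\ln\frac{Q_{\omega'}(x)}{Q_\omega(x)}\le\Lambda .$$
The definition of an ensemble gives
$$Q_{\omega'}\ge(1-w)Q_\omega+wP/2\ge(1-w)(Q_\omega+wP/2).$$
Also $-\ln(1-w)\le(2\ln2)w$ for $w\le1/2$. With $f_x(u)=\ln\big(1+P(x)/(2Cu)\big)$, it follows that
$$\sum_{x\in A}\mathbb E_{\mu_A}f_x(Q_\omega(x))\le\Lambda+\frac{2\ln2}{C}\,|A| .\tag{7}$$

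**Removing one artifact.** Fix $x\in A$, and write $U=Q_\omega(x)$. Let $\mathbb E'$ denote expectation under $\mu_{A\setminus\{x\}}$, and put
$$q=\mathbb E'U=F_\eta(A\setminus\{x\})(x).$$
The measure $\mu_A$ is $\mu_{A\setminus\{x\}}$ reweighted by $U^\eta$. We have $U\ge B(x)/2$, the function $f_x$ is nonnegative and convex, and $u\mapsto u^\eta$ is concave. Hence
$$\mathbb E_{\mu_A}f_x(U)=\frac{\mathbb E'[U^\eta f_x(U)]}{\mathbb E'[U^\eta]}\ge\left(\frac{B(x)}{2q}\right)^{\eta}f_x(q).$$
If $q<\nu(x)$, the first factor is at least $e^{-1}$. Using $P\ge\nu$ and $\ln(1+z/2)\ge\ln(3/2)\min\{1,z\}$, we get
$$\mathbb E_{\mu_A}f_x(U)\ge\frac{\ln(3/2)}{eC}\,\phi_C\!\left(\frac{\nu(x)}q\right).$$
If $q\ge\nu(x)$, this inequality holds because its right side is zero.

Sum over $x\in A$ and apply (7). Since $e/\ln(3/2)<7$ and $14\ln2<10$, we obtain (1). ∎

## B Converse Proof

### Proof of Theorem 5

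**Construction.** Among index sets $S$ with $b(S)\le h/n$, choose one minimizing $\sum_{k\notin S}\min\{1,np(k)\}$. Put $m=b$ on $S$ and $m=p$ off $S$.

Group the indices into *levels*, according to membership in $S$ and the value $\lfloor\log_2(1/m(k))\rfloor\in\{1,\dots,d\}$. There are at most $2d$ levels. For a level $L$, let $V_L$ be the least number in $\{1,2,4,\dots\}$ with $V_L\ge1/(6d\,m(L))$. Then
$$V_L\le2^d,\qquad V_L\,m(L)<m(L)+\frac1{3d}.\tag{8}$$
Write $V_k=V_L$ for $k\in L$.

The space $\mathcal X$ consists of the pairs $(k,i)$ with $0\le i<V_k$, and one invalid candidate $\bot$. The valid artifacts are $x_k=(k,\theta_k)$, chosen as follows.

- For $k\notin S$, the $\theta_k$ are independent and uniform.
- For $k\in S$, identify the indices with distinct elements of $\mathbb F_{2^d}$. This is possible because $b\ge2^{-d}$ allows at most $2^d$ indices. Independently draw a uniform polynomial of degree less than $h$, and let $\theta_k$ be the first $\log_2V_k$ bits of its value at $k$.

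By polynomial interpolation, any $h$ of the variables $(\theta_k)_{k\in S}$ are independent and uniform.

Set $B(k,i)=b(k)$. For each polynomial, define a generator by
$$P(k,i)=\begin{cases}p(k),&k\notin S,\\ p(k)\,\mathbf 1\{i=\theta_k\},&k\in S.\end{cases}$$
By (8), each of these measures has total mass less than $1/3+2/3$. Put the remainder on $\bot$. The resulting class has at most $2^{dh}$ members, and (i) holds.

Now take an algorithm with at most $M\le n/(36d)$ queries. We may fix its randomness and assume that it never repeats a query.

**Discoveries in $S$.** Condition on $(\theta_k)_{k\notin S}$. For $k\in S$,
$$1/V_k\le6d\,b(S)\le\rho:=6dh/n .$$
Thus any $h$ distinct candidates indexed by $S$ are all valid with probability at most $\rho^h$. The probability is zero if two of them share an index.

Specify the $h$ times at which the algorithm makes its first $h$ discoveries in $S$. This fixes every answer up to the last of these times, and hence fixes the candidates submitted at them. A union bound over the times gives
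$$\Pr(\text{at least }h\text{ discoveries in }S)\le\binom Mh\rho^h\le\left(\frac{eM\rho}h\right)^h\le\left(\frac e6\right)^h\le2^{-h}.$$
The expected number of discoveries in $S$ is therefore at most $h-1+2^d2^{-h}\le h$.

**Discoveries outside $S$.** Fix $k\notin S$ and condition on all the other $\theta$ values. While its queries with index $k$ are rejected, the algorithm follows a fixed list of $z\le V_k$ such queries. It finds $x_k$ with probability $z/V_k$. Its expected number of queries with index $k$ is at least
$$\sum_{i=1}^z\left(1-\frac{i-1}{V_k}\right)\ge\frac z2 .$$
So the probability of finding $x_k$ is at most $2/V_k$ times the expected number of queries with index $k$.

Remove the conditioning and sum over a level $L$ outside $S$. The expected number of discoveries in $L$ is at most
$$\min\{|L|,\,2M/V_L\}\le\min\{|L|,\,np(L)/3\}\le\sum_{k\in L}\min\{1,np(k)\}.$$
The last step holds because $p$ varies by a factor of at most two within $L$. Summing over these levels gives $Y_{h/n}(P,n)$, which proves (ii). ∎

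## C Optimal Cost Proofs

### Proof of Theorem 6

**Upper bound.** Suppose first that $\ell\le D$. Put $n=D^\gamma/c$, so that each of $k_1,\dots,k_{4D}$ contributes $1$ to $Y(P,n)$. A set of base mass at most $cD(4D)^{-\alpha}$ contains at most $D$ of them. In Theorem 3 with $\varepsilon=1/4$, we therefore have $Y_s(P,n)\ge3D$ and $n\le\varepsilon rN/21$ whenever
$$rN\ge\max\left\{\frac{84}{c}D^\gamma,\ \frac{320\cdot4^\alpha}{c}\,J(\ell+2J)\,D^{\alpha-1}\right\}.\tag{9}$$
Under (9),
$$\mathbb ED_T\ge\frac{3D}2-\frac{21\,\delta TD^\gamma}{cr}.\tag{10}$$

Here $r=1$ and $\delta=0$. Take $N=c_3(D^\gamma+\ell D^{\alpha-1}\ln D)$ for a large constant $c_3$. For large $D$, we have $J\le(\alpha+1)\log_2D$ and $2J\le\ell$, so (9) holds. The expected cost is $NT=O(\Psi\ln^2D)$.

If $\ell>D$, take $N=(4D)^\alpha/c$. The first round alone makes at least $4D(1-e^{-1})\ge3D/2$ expected discoveries, and $NT=O(\Psi\ln D)$.

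To obtain a fixed query budget, stop after $\lceil2NT\rceil$ candidates. The total number $Z$ of candidates is Poisson with mean $NT$. The expected number of discoveries lost is at most
$$\mathbb E(Z-2NT)_+\le\frac{\mathbb E(Z-NT)^2}{4NT}=\frac14 .$$

**Lower bound.** Apply Theorem 5 on the indices $1,\dots,4D$, with
$$b(i)=ci^{-\alpha},\qquad p(i)=\max\{b(i),cD^{-\gamma}\},$$
$$d=\lceil\log_2((4D)^\alpha/c)\rceil,\qquad h=\lfloor\min\{\ell/d,\,D/4\}\rfloor .$$
We have $\sum_ip(i)\le c(\zeta(\alpha)+4)\le1/3$, and $h\ge d$ for large $D$. Since $\ln|\mathcal G|\le dh\le\ell$, every realization has type $(D,\ell)$.

For $i>D/4$, we have $b(i)\le c4^\alpha D^{-\alpha}$ and $p(i)\le c4^\alpha D^{-\gamma}$. Consider two choices of $n$.

- If $n=D^\gamma/(4^{\alpha+2}c)$, then $Y(P,n)\le D/4+4D/16=D/2$.
- If $n=hD^{\alpha-1}/(4^{\alpha+1}c)$, the indices above $D/4$ have base mass at most $h/n$. Hence $Y_{h/n}(P,n)\le D/4$.

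In either case, $n/(36d)$ queries give at most $D/2+h<D$ expected discoveries on the random domain, and hence on some realization. Thus $R^*(D,\ell)>n/(36d)$ for both choices. Since $d=O(\ln D)$, the lower bound follows. ∎

### Proof of Theorem 7

Let $B^*$ attain the maximum defining $\tau$.

(i) Drawing $\lceil\tau\rceil$ times from $B^*$ hits any rich domain with probability at least $1-e^{-1}$.

Conversely, take a successful algorithm, padded to make exactly $M$ queries, and run it with every answer negative. Let $B'$ be the expected empirical distribution of its queries. This run agrees with the true run through the first valid query. Hence $MB'(\mathcal K)\ge1/2$ for every rich $\mathcal K$, and $M\ge\tau/2$.

(ii) Let $B$ be the average of $B^*$ and the uniform distribution. A set $S$ with $B(S)\le1/(3\tau)$ has $B^*(S)<1/\tau$, so it is not rich. Deleting it therefore removes less than $D$ from the yield of any $P\in\mathcal G$. Thus
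$$Y_s(P,n)\ge Y(P,n)-D\qquad\text{for }s\le1/(3\tau).$$
Apply Theorem 3 with $\varepsilon=1/4$ and the least integer $N\ge2$ satisfying
$$N\ge\max\{84n,\ 960\,\tau J(\ln|\mathcal G|+2J)\}.$$
This gives the stated bound and cost. ∎

## D Deduplication, Verification, and Collaboration Proofs

### Proof of Proposition 4

Let $\mathcal X=\{k_0,\bot\}\cup W$, with $|W|=J^2N$. Let $\mathcal K=\{k_0\}\cup W'$, where $W'\subset W$ and $|W'|=N$. The only member $P$ of $\mathcal G$ is uniform on $W$. Put $\sigma=J^6/N$, and set
$$B(k_0)=\tfrac12,\qquad B(\bot)=\tfrac12-\sigma,\qquad B=\sigma P\ \text{ on }W.$$
Then $P(W')=J^{-2}$ and $B(W')=J^4/N$.

**With deduplication.** Use Theorem 3 with $\varepsilon=1/4$ and $n=N/84$. Here $s=640J^2/N$, so the discounted set contains at most a fraction $640/J^2$ of $W'$. Hence
$$\mathbb ED_T\ge\frac12\left(1-\frac{640}{J^2}\right)\frac N{84J^2}.$$

**With multiplicities.** Every ensemble has $Q_\omega=(1-w)B+wP$ for some $w=w(\omega)\in[0,1/2]$. The ratio $Q_\omega/B$ equals $1-w$ at $k_0$, and is at most $1/\sigma\le e^J$ on $W$.

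Suppose that the data before round $t$ contain $m_t$ copies of $k_0$ and $u_t$ occurrences from $W'$. The tempered likelihood of $\omega$, relative to the empty ensemble, is at most $\exp(u_t-wm_t/J)$. The empty ensemble has prior probability $1/2$. So the posterior probability of $\{w>z\}$ is at most $\min\{1,\exp(u_t-zm_t/J)\}$. Integrating over $z\ge0$ bounds the posterior mean of $w$ by $J(u_t+1)/m_t$.

The event $\mathcal E=\{m_1\ge N/4\}$ fails with probability at most $e^{-N/16}$, by a Poisson tail bound. On $\mathcal E$, for $t\ge1$, the conditional mean of $u_{t+1}-u_t$ is
$$NQ_t(W')\le J^4+\frac4J(u_t+1).$$
Since $\mathbb Eu_1=J^4$, iteration gives
$$\mathbb E[(u_T+1)\mathbf 1_{\mathcal E}]\le(1+4/J)^J(1+TJ^4)=O(J^5).$$
Finally, $D_T\le u_T+1$, and the complement of $\mathcal E$ contributes at most $(N+1)e^{-N/16}$ to $\mathbb ED_T$. ∎

### Proof of Corollary 8

Since $\beta+\alpha-1<1$, condition (9) holds for large $D$ with $N=84D/(cr)$. Then $T=O(\ln D)$. For a sufficiently small $c'$, inequality (10) gives $\mathbb ED_T\ge D$, and $\mathbb EI_T\le\delta NT\le fD$. ∎

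### Proof of Corollary 9

Let $\bar P$ be the expectation of the average of the expert's $n$ generators. It is a nonrandom mixture of members of $\mathcal G$. The expert finds $k$ with probability at most $\min\{1,n\bar P(k)\}$, so their expected count is at most
$$Y(\bar P,n)\le\mathbb ED_T+n\,\mathbb E\bar P(\mathcal K\setminus A_T).$$
Apply Theorems 1(i) and 2 with $\nu=P$ for each $P\in\mathcal G$, and average with the weights of $\bar P$. Since $21n/N\le\varepsilon$, the last term is at most $\varepsilon\,\mathbb ED_T+\varepsilon CJ(\ln|\mathcal G|+2J)$. ∎

### Proof of Corollary 10

By Theorem 2, $F_{1/H}$ learns $P$ at cost $\Lambda=H(\ell(P)+2J)$. Also $P\le2^JQ_0$. Theorem 1(ii) with $C=2^J$ gives
$$Y(P,n)\le\mathbb ED_T+n\,\mathbb EP(\mathcal K\setminus A_T)\le2\,\mathbb ED_T+\frac{20J\Lambda n}{N_H}.$$
By hypothesis, the last term is at most $Y(P,n)/2$. Hence $\mathbb ED_T\ge Y(P,n)/4$. ∎
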